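\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{tikz}

\newcommand{\Plays}{\mathit{Plays}}
\newcommand{\Hist}{\mathit{Hist}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Raise}{\textit{Raise}}

\begin{document}

\title{On the existence of finite-memory (weak) subgame perfect equilibria in finite turn-based stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider turn-based games on a finite graph with chance vertices, and we ask for equilibria that are exact, pure, and executable by a finite automaton. Our main theorem assumes that the owner of each vertex evaluates the future by a Borel payoff bounded from above, and that a set $L$ of vertices is reachable from everywhere. If these payoffs are upper semicontinuous at the plays that visit $L$ infinitely often, and are never increased by an initial cycle avoiding $L$, then some pure finite-memory profile has no profitable one-shot deviation.

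It follows that a pure finite-memory subgame perfect equilibrium (SPE) exists when all players have discounted payoffs, when all have reachability objectives, when all have safety objectives, and in stochastic shortest-path games with nonnegative costs and common, always reachable targets. For rational data these SPEs can be computed, though we give no complexity bound. A pure finite-memory weak SPE exists for all bounded Borel prefix-independent payoffs, which is the stochastic counterpart of a theorem of Bruy\`ere, Le Roux, Pauly and Raskin. In contrast with their theorem, the memory is not bounded by any function of the graph.
\end{abstract}

\section{Introduction}

A subgame perfect equilibrium (SPE) resists every unilateral deviation after every history. A \emph{weak} SPE~\cite{BBMR15} only has to resist deviations at finitely many histories. Bruy\`ere, Le Roux, Pauly and Raskin~\cite{BLPR} showed that a deterministic game on a finite graph with a prefix-independent outcome function has a weak SPE with \emph{finite memory}. Their automaton remembers which outcome is currently promised to the players. This works because finitely many outcomes are enough.

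With chance moves or discounting, a finite graph generates infinitely many continuation payoffs. Rounding them gives only approximate equilibria, and a limit of approximate equilibria need not have finite memory. We show that exactness and finite memory can nevertheless be obtained together. All strategies in this paper are pure, and all positive results concern finite graphs.

Our first contribution is a general existence result (Theorem~\ref{thm:general}). Like the main theorem of~\cite{BLPR}, it has three conditions, but it allows chance vertices, and it replaces finiteness of the set of outcomes by a semicontinuity condition. Second, we deduce that turn-based stochastic games have:
\begin{itemize}
\item a finite-memory SPE for \emph{discounted} payoffs, where each player may have his own discount factor (Theorem~\ref{thm:discounted});
\item a finite-memory SPE for \emph{shortest-path} payoffs with nonnegative costs and common, always reachable targets (Theorem~\ref{thm:path});
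\item a finite-memory weak SPE for all bounded Borel \emph{prefix-independent} payoffs (Theorem~\ref{thm:prefix});
\item a finite-memory SPE when all objectives are \emph{reachability} objectives, or all are \emph{safety} objectives (Theorem~\ref{thm:supinf}).
\end{itemize}
For rational data, the SPEs above are computable (Corollary~\ref{cor:algo}). The proof gives no explicit bound on the memory, and there is none in terms of the graph alone (Proposition~\ref{prop:memory}). To our knowledge the finite-memory conclusions are new, and for discounted payoffs this is so even without chance vertices.

\paragraph{{\bf Related work}}
Without chance, finite-memory SPEs are known to exist for $\omega$-regular objectives~\cite{Ummels06} and for quantitative reachability~\cite{BBMR15}. Randomized memoryless SPEs exist for reachability and safety~\cite{AMS26}. For discounted payoffs, finite-memory \emph{Nash} equilibria are obtained in~\cite{BDS13}.

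Discounted games have pure SPEs by the truncation argument of~\cite{FL83}, which does not control the memory. They also have randomized stationary SPEs~\cite{Fink64}. Pure stationary equilibria may fail to exist even in turn-based games, which led to the study of cyclic equilibria in~\cite{ZGL05}. In discounted repeated games, finite automata suffice for approximate SPEs~\cite{KS88}.

Undiscounted turn-based stochastic games with $\omega$-regular objectives have pure Nash equilibria~\cite{CMJ04}, but possibly no stationary ones, already for safety~\cite{HR19}. For nonnegative terminal rewards, Flesch, Kuipers, Schoenmakers and Vrieze~\cite{FKSV10} prove the existence of pure subgame perfect $\varepsilon$-equilibria for all $\varepsilon>0$, and of exact ones when there is no chance. Together with~\cite{BLPR}, this is the closest earlier work.

Several of our tools are borrowed. Describing an equilibrium by a set of continuations that punish deviations from one another goes back to~\cite{Abreu88,APS90}. Iteratively raising the payoff that a player can demand is the method of~\cite{FKSV10,FKMSSV10,BLPR}; see also the weak negotiation function of~\cite{Brice26}. Our safe edges and Lemma~\ref{lem:trap} are modelled on the invariants INV1 and INV3 of~\cite{BLPR}. That a strict improvement keeps a policy proper is familiar from stochastic shortest-path problems~\cite{BT91}. The new step is to run the iteration on automata of bounded size, where the invariants need not hold, and to recover them in an ultrafilter limit of the runs.

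\paragraph{{\bf Applications to reactive synthesis}}
An equilibrium can be deployed as a family of controllers only if it has a finite description. In turn-based stochastic games, it is undecidable whether some pure finite-memory Nash equilibrium meets given payoff constraints~\cite{UW11}. Our results show that without such constraints, synthesis always succeeds for the four classes of games in which we obtain an SPE. The controllers need no source of randomness, and all their threats are exactly credible.

\paragraph{{\bf Structure of the paper}}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:general} states and proves the general theorem. It is applied to discounting in Section~\ref{sec:first} and to undiscounted payoffs in Section~\ref{sec:second}. Section~\ref{sec:counter} gives three counterexamples to stronger statements.

\section{Preliminaries}\label{sec:prelim}

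\subsection{Games}

\begin{definition}
An \emph{arena} consists of a finite directed graph $(V,E)$ in which every vertex has a successor, a finite set $\Pi=\{1,\dots,|\Pi|\}$ of players, and a partition of $V$ into a set $V_0$ of \emph{chance} vertices and sets $V_i$ of vertices \emph{controlled} by $i\in\Pi$. Each chance vertex carries a probability distribution that is positive on each of its outgoing edges.
\end{definition}

A \emph{play} is an infinite path and a \emph{history} is a nonempty finite path. We write $\Plays(v)$ and $\Hist(v)$ for those that start at $v$. In the notation $hv$ for a history ending at $v$, the word $h$ may be empty. A path to a set of vertices may consist of a single vertex. A \emph{leaf} is a chance vertex whose only edge is a loop.

A \emph{payoff} is a Borel function $f$ from plays to $\mathbb R\cup\{-\infty\}$ that is bounded from above. Let $\overline f^{\,k}(\rho)$ and $\underline f^{\,k}(\rho)$ be the supremum and the infimum of $f$ over the plays that share their first $k$ edges with $\rho$. Then $f$ is \emph{upper semicontinuous at $\rho$} if $\overline f^{\,k}(\rho)\to f(\rho)$, and \emph{lower semicontinuous at $\rho$} if $\underline f^{\,k}(\rho)\to f(\rho)$.

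A \emph{game} is an arena with a payoff $\mu_i$ for each player $i$. It is \emph{stationary} if for all $i$ and all histories $hv$ there are reals $c$ and $d>0$ such that
$$\mu_i(h\rho)=c+d\,\mu_i(\rho)\quad\mbox{for all }\rho\in\Plays(v).$$
The payoffs are \emph{prefix-independent} if one can always take $c=0$ and $d=1$. Mean-payoff functions and indicators of parity objectives are of this kind.

\begin{example}\label{ex:classes}
We use the following classes of games.
\begin{itemize}
\item In a \emph{discounted game}, $\mu_i(\rho)=\sum_{k\ge0}\lambda_i^k\,r_i(\rho_k,\rho_{k+1})$, where $r_i:E\to\mathbb R$ and $0<\lambda_i<1$.
\item In a \emph{shortest-path game}, a leaf is reachable from every vertex. Player $i$ has a reward $r_i(l)\in\mathbb R$ at each leaf $l$ and a nonnegative cost on each edge, which is zero on the loops of leaves. If $\rho$ reaches the leaf $l$, then $\mu_i(\rho)$ is $r_i(l)$ minus the total cost of $\rho$ for $i$. If $\rho$ reaches no leaf, then $\mu_i(\rho)=-\infty$.
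\item In a \emph{sup game}, $\mu_i(\rho)=\max_k r_i(\rho_k)$, where $r_i:V\to\mathbb R$. This includes reachability objectives and nonnegative terminal rewards. In an \emph{inf game}, $\mu_i(\rho)=\min_k r_i(\rho_k)$. This includes safety objectives.
\end{itemize}
Discounted games and shortest-path games are stationary.
\end{example}

\subsection{Strategies}

A \emph{profile} $\sigma$ assigns a successor of $v$ to every history $hv$ with $v$ controlled, whatever its initial vertex. The \emph{strategy} of player $i$ is its restriction to the histories ending in $V_i$. A profile is \emph{positional} if $\sigma(hv)$ depends only on $v$. It is \emph{finite-memory} if $\sigma(hv)$ depends only on $v$ and on the state reached by some deterministic finite automaton after reading $h$. The number of states is the \emph{memory size}.

After a history $hv$, the profile $\sigma$ and the chance moves generate a random continuation $\rho\in\Plays(v)$. We write $\Ex^\sigma_{hv}$ for the expectation over $\rho$.

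\subsection{Variants of subgame perfect equilibria}

\begin{definition}
A profile $\sigma$ is an \emph{SPE} if
$$\Ex^{\sigma'}_{hv}[\mu_i(h\rho)]\le \Ex^{\sigma}_{hv}[\mu_i(h\rho)]$$
for all histories $hv$, all players $i$, and all profiles $\sigma'$ that differ from $\sigma$ only in the strategy of $i$. It is a \emph{weak SPE} if this holds for those $\sigma'$ that differ from $\sigma$ at finitely many histories, and a \emph{very weak SPE} if it holds for those that differ only at $hv$.
\end{definition}

The next facts are standard; see~\cite{BBMR15} for deterministic games.

\begin{proposition}\label{prop:weak}
Every very weak SPE is a weak SPE. If all payoffs are bounded and lower semicontinuous, then every weak SPE is an SPE.
\end{proposition}

\begin{proof}
Let player $i$ deviate from a very weak SPE at finitely many histories. From a longest such history on, he deviates only once. Cancelling this last deviation therefore does not decrease his expectation, and we can repeat until no deviation is left.

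Now let $\sigma$ be a weak SPE and $\sigma'$ any deviation of $i$ after $hv$. Let $\sigma^k$ follow $\sigma'$ for $k$ steps after $hv$, and $\sigma$ elsewhere. With $f(\rho)=\mu_i(h\rho)$ we have
$$\Ex^{\sigma'}_{hv}[\underline f^{\,k}]=\Ex^{\sigma^k}_{hv}[\underline f^{\,k}]\le\Ex^{\sigma^k}_{hv}[f]\le\Ex^{\sigma}_{hv}[f].$$
The left-hand side tends to $\Ex^{\sigma'}_{hv}[f]$ by bounded convergence.
\qed\end{proof}

It is convenient to attach payoffs to vertices instead of players. A family of \emph{local payoffs} gives a payoff $f_v$ on $\Plays(v)$ for each controlled vertex $v$.

\begin{definition}
A profile $\sigma$ is \emph{locally optimal} if $\Ex^{\sigma'}_{hv}[f_v]\le\Ex^{\sigma}_{hv}[f_v]$ whenever $v$ is controlled and $\sigma'$ differs from $\sigma$ only at $hv$.
\end{definition}

In a stationary game we take $f_v=\mu_i$ for $v\in V_i$. The locally optimal profiles are then the very weak SPEs, and hence the weak SPEs.

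\section{General conditions for the existence of finite-memory equilibria}\label{sec:general}

\begin{theorem}\label{thm:general}
Consider a (finite) arena with local payoffs $(f_v)$ and a set $L\subseteq V$. Suppose that:
\begin{enumerate}
\item every vertex has a path to $L$;
\item each $f_v$ is upper semicontinuous at every play of $\Plays(v)$ that visits $L$ infinitely often;
\item $f_v(h\rho)\le f_v(\rho)$ whenever $\rho$ and $h\rho$ are both in $\Plays(v)$ and $h$ contains no vertex of $L$.
\end{enumerate}
Then there is a locally optimal finite-memory profile under which, after every history, $L$ is almost surely visited infinitely often. Moreover, it can be chosen to coincide with a positional profile until the first deviation.
\end{theorem}

Two choices of $L$ will be used. For $L=V$, the first and third conditions are void, and only upper semicontinuity is required. When $L$ is a set of leaves, the second condition is automatic, and the third says that nobody gains by going round a cycle before the game ends. The payoffs may take infinitely many values, and no relation is assumed between the payoffs of different vertices.

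\begin{example}\label{ex:Gm}
For an integer $m\ge3$, let $G_m$ be the game of Figure~\ref{fig:Gm}. Player $i\in\{1,2\}$ controls $v_i$, where he either \emph{exits} to the leaf $l_i$ or \emph{continues}. The vertex $c$ is a chance vertex. The payoffs of the two players are written under the leaves, and a play that reaches no leaf pays $(0,0)$. The three conditions hold with $L=\{l_1,l_2,l_3\}$. Although there are only three leaves, we will see in Section~\ref{sec:counter} that every weak SPE needs more than $m/2$ memory states.
\end{example}

\begin{figure}
\centering
\begin{tikzpicture}[every node/.style={font=\small},shorten >=1pt]
\node[draw,circle] (v1) at (0,0) {$v_1$};
\node[draw,rectangle,minimum size=7mm] (v2) at (2.5,0) {$v_2$};
\node[draw,circle,dashed,minimum size=7mm] (c) at (5,0) {$c$};
\node[label=below:{$(1,2)$}] (l1) at (0,-1.3) {$l_1$};
\node[label=below:{$(0,1)$}] (l2) at (2.5,-1.3) {$l_2$};
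\node[label=below:{$(2,0)$}] (l3) at (5,-1.3) {$l_3$};
\path[->] (v1) edge (v2) (v2) edge (c) (v1) edge (l1) (v2) edge (l2)
 (c) edge node[right] {$1/m$} (l3)
 (c) edge[bend right=30] node[above] {$1-1/m$} (v1);
\end{tikzpicture}
\caption{The game $G_m$ (the loops on the leaves are not drawn).}
\label{fig:Gm}
\end{figure}

Here is the idea of the proof. We look for a finite set of finite-state continuations, called plans, such that every deviation from one plan is deterred by another. For each $n$, we search among the plans with at most $n+|V|$ states. Each vertex holds a threshold, and a plan is discarded if it ever falls below a threshold. A threshold is raised when some edge guarantees more with the plans that remain. Such a run can fail, because the punishment it needs may be too large to be considered.

Suppose that all runs fail. We take a limit of the runs, in which plans of all sizes are available. In the limit, call an edge safe if taking it and then following any remaining plan meets the threshold. We show that $L$ always stays reachable through safe edges (Lemma~\ref{lem:trap}), and that some positional profile made of safe edges then meets all thresholds (Lemma~\ref{lem:completion}). Since there are finitely many positional profiles, and every run considers them, this contradicts the failure of the runs.

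\subsection{Plans}

A \emph{plan from $v$} is a set $T\subseteq\Hist(v)$ that contains $v$ and is closed under nonempty prefixes, such that each $hw\in T$ has exactly one one-step extension in $T$ if $w$ is controlled, and has all of them in $T$ otherwise. A plan defines a probability law on $\Plays(v)$. Its \emph{subplans} are the plans $\{g\in\Hist(w)\mid hg\in T\}$ with $hw\in T$; they include $T$ itself.

A plan is \emph{proper} if it has finitely many distinct subplans and almost surely visits $L$ infinitely often. Subplans of a proper plan are proper, because every history of a plan has positive probability. If $v$ is controlled and $T$ is a proper plan from a successor of $v$, then $vT=\{v\}\cup\{vh\mid h\in T\}$ is a proper plan from $v$. The \emph{value} $u(T)$ of a plan $T$ from a controlled vertex $v$ is the expectation of $f_v$ under its law.

\begin{lemma}\label{lem:automaton}
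Let $S$ be a finite set of proper plans that is closed under subplans and contains a plan $I_v$ from each vertex $v$. Suppose that for every $T\in S$ from a controlled vertex $v$ and every edge $(v,v')$, there is $T'\in S$ from $v'$ with $u(vT')\le u(T)$. Then there is a locally optimal finite-memory profile that follows a plan of $S$ after every history, and follows $I_v$ from the initial vertex $v$.
\end{lemma}

\begin{proof}
We label each history by a plan of $S$ from its last vertex, starting with $\kappa(v)=I_v$. Let $\kappa(hv)=T$ and $(v,v')\in E$. If $vv'\in T$, then $\kappa(hvv')$ is the subplan of $T$ at $vv'$. Otherwise $v$ is controlled, and $\kappa(hvv')$ is a plan $T'$ as in the statement, chosen as a function of $T$ and $v'$. The profile plays the first move of the current label. An automaton with $|S|+1$ states computes the labels. After $hv$ the continuation follows $T$, and a one-shot deviation to $v'$ replaces $T$ by $vT'$, which is not profitable.
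\qed\end{proof}

For a positional profile $b$, a \emph{$b$-path} is a path that leaves each controlled vertex $w$ by the edge $(w,b(w))$. Given $Z\subseteq V$, we call $b$ \emph{$Z$-proper} if every vertex has a $b$-path to $Z\cup L$. Under such a profile, the play almost surely reaches $Z$ or visits $L$ infinitely often.

Suppose that a proper plan $T_z$ from $z$ is given for each $z\in Z$. For a $Z$-proper profile $b$, let $P^b_w$ be the plan from $w$ that follows $b$ until it first meets some $z\in Z$, and then follows $T_z$. In particular $P^b_z=T_z$. Each of its subplans is some $P^b_{w'}$ or a subplan of some $T_z$, so $P^b_w$ is proper. When $Z=\emptyset$, we say that $b$ is \emph{proper} and that the $P^b_w$ are \emph{the plans of $b$}. By the first condition, a proper positional profile exists.

\begin{lemma}\label{lem:return}
Let $b$ be $Z$-proper, and let $(w,w')$ be an edge with $w$ controlled and $w\notin L$. If every $b$-path from $w'$ to $Z\cup L$ contains $w$, then $u(wP^b_{w'})\le u(P^b_w)$.
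\end{lemma}

\begin{proof}
Under $P^b_{w'}$ the play almost surely reaches $Z\cup L$. So it almost surely reaches $w$, all earlier vertices being outside $Z\cup L$, and from there it follows $P^b_w$. Hence the law of $wP^b_{w'}$ is a countable mixture of laws of plays $h\rho$, where $h$ is a fixed history from $w$ that avoids $L$, and $\rho$ has the law of $P^b_w$. The third condition gives the inequality.
\qed\end{proof}

\subsection{Bounded runs and their limit}

Let $\mathcal P_n$ be the set of proper plans with at most $n+|V|$ distinct subplans. It is finite, since these plans are unfoldings of labelled graphs with at most $n+|V|$ nodes. It is closed under subplans and contains the plans of every proper positional profile. Each proper plan belongs to $\mathcal P_n$ for all large $n$.

A \emph{threshold vector} $t$ assigns an element of $\mathbb R\cup\{-\infty\}$ to each controlled vertex. It \emph{accepts} a proper plan $T$ if $u(T')\ge t(w)$ for every subplan $T'$ of $T$ from a controlled vertex $w$. It is \emph{viable} if it accepts all the plans of some proper positional profile. A viable vector accepts a plan of $\mathcal P_n$ from each vertex.

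\emph{Run $n$} starts from the viable vector that is $-\infty$ everywhere. As long as the current vector $t$ is viable, it applies the following operation if possible.

\begin{itemize}
\item {\bf \Raise\ operation.} Choose an edge $(v,v')$ with $v$ controlled such that
$$x=\min\{u(vT)\mid T\in\mathcal P_n\mbox{ is a plan from $v'$ accepted by $t$}\}$$
exceeds $t(v)$, and replace $t(v)$ by $x$.
\end{itemize}

The thresholds increase within a finite set, so the run stops. It \emph{succeeds} if its last vector is viable, and \emph{fails} otherwise. The central step is the next lemma.

\begin{lemma}\label{lem:success}
Whatever edges the runs choose, run $n$ succeeds for some $n$.
\end{lemma}

From here until the end of the proof of Lemma~\ref{lem:success}, assume that every run fails. Let $t^n_0,\dots,t^n_{\ell_n}$ be the vectors of run $n$. Then $\ell_n\ge1$, and all these vectors except the last are viable.

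Fix a nonprincipal ultrafilter on $\mathbb N$. A statement holds for \emph{almost all $n$} if it holds on a set of the ultrafilter. We use three properties. A statement true for all large $n$ holds for almost all $n$. A finite conjunction of statements that hold for almost all $n$ does so too. Of finitely many exhaustive alternatives, one holds for almost all $n$.

A \emph{moment} is a sequence of integers $\alpha=(\alpha_n)$ with $0\le\alpha_n\le\ell_n$. It is \emph{early} if $\alpha_n<\ell_n$ for all $n$, and then $\alpha+1$ denotes the moment $(\alpha_n+1)$. We write $\alpha\le\beta$ if $\alpha_n\le\beta_n$ for almost all $n$. This is a total preorder.

A number $x\in\mathbb R\cup\{-\infty\}$ is \emph{admitted by $w$ at $\alpha$} if $x\ge t^n_{\alpha_n}(w)$ for almost all $n$. The admitted numbers form an upward closed set that can only shrink as $\alpha$ grows. This set is nonempty, since $f_w$ is bounded from above. For the value of a plan, the vertex $w$ is understood to be the first vertex of the plan.

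A proper plan is \emph{accepted at $\alpha$} if $t^n_{\alpha_n}$ accepts it for almost all $n$. As it has finitely many subplans, this holds if and only if the values of all its subplans from controlled vertices are admitted at $\alpha$.

\begin{lemma}\label{lem:moments}
The following hold.
\begin{enumerate}
\item[(a)] At an early moment, some plan from each vertex is accepted.
\item[(b)] Each early moment $\alpha$ has an edge $(v,v')$ with $v$ controlled, called \emph{the edge of $\alpha$}, with two properties. Every controlled $w\ne v$ admits the same numbers at $\alpha$ and at $\alpha+1$. For every plan $T$ from $v'$ accepted at $\alpha$, the value $u(vT)$ is admitted at $\alpha+1$.
\item[(c)] If $w$ does not admit $x$ at a moment $\gamma$, there is an early moment $\beta$ with $\beta+1\le\gamma$ such that $w$ admits $x$ at $\beta$ but not at $\beta+1$. The edge of $\beta$ starts at $w$. We say that $w$ \emph{drops} $x$ at $\beta$.
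\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $t^n_{\alpha_n}$ is viable, and there are finitely many positional profiles. So the same profile witnesses viability for almost all $n$.

(b) For almost all $n$, the step from $t^n_{\alpha_n}$ to $t^n_{\alpha_n+1}$ uses the same edge $(v,v')$. This gives the first property. If $T$ is accepted at $\alpha$, then for almost all $n$ it belongs to $\mathcal P_n$ and is accepted by $t^n_{\alpha_n}$. Hence $u(vT)\ge t^n_{\alpha_n+1}(v)$ for almost all $n$.

(c) For almost all $n$ we have $t^n_0(w)\le x<t^n_{\gamma_n}(w)$. For these $n$, let $\beta_n$ be the last index $k$ with $t^n_k(w)\le x$. For the others, let $\beta_n=0$. The edge of $\beta$ starts at $w$ by (b).
\qed\end{proof}

\subsection{Safe edges}

A \emph{stage} is a pair $(\alpha,\alpha')$ where $\alpha$ is an early moment and $\alpha'$ is either $\alpha$ or $\alpha+1$. Notice that $\beta+1\le\alpha'$ implies $\beta\le\alpha$.

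An edge $(w,w')$ with $w$ controlled is \emph{safe} at this stage if $u(wT)$ is admitted at $\alpha'$ for every plan $T$ from $w'$ accepted at $\alpha$. In that case $wT$ is also accepted at $\alpha$. Edges from chance vertices are safe by convention, and a path is safe if all its edges are.

\begin{lemma}\label{lem:witness}
Let $D$ be a nonempty set of edges, none of which is safe at the stage $(\alpha,\alpha')$. There is an early moment $\beta$ whose edge $(v,v')$ satisfies:
\begin{enumerate}
\item[(a)] some edge of $D$ starts at $v$, but $(v,v')\notin D$;
\item[(b)] some plan from $v$ is accepted at $\beta$ and has a value not admitted at $\beta+1$;
\item[(c)] no edge of $D$ that starts at a vertex other than $v$ is safe at $(\beta,\beta)$.
\end{enumerate}
In particular, at every stage each controlled vertex has a safe outgoing edge.
\end{lemma}

\begin{proof}
For each $d=(w,w')\in D$, choose a plan $T_d$ from $w'$, accepted at $\alpha$, such that $x_d=u(wT_d)$ is not admitted by $w$ at $\alpha'$. Let $w$ drop $x_d$ at $\beta_d\le\alpha$. Let $\beta=\beta_{d^*}$ be a greatest one among these moments. All the plans $T_d$ are accepted at $\beta$, and no $x_d$ is admitted by the source of $d$ at $\beta+1$.

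The edge $(v,v')$ of $\beta$ starts at the source of $d^*$. It is not in $D$, for otherwise $T_{(v,v')}$ would contradict Lemma~\ref{lem:moments}(b). This proves (a). The plan $vT_{d^*}$ proves (b). If $d$ starts at $w\ne v$, then $w$ admits the same numbers at $\beta$ and at $\beta+1$. So $T_d$ shows that $d$ is not safe at $(\beta,\beta)$, which proves (c).

Finally, (a) is impossible when $D$ is the set of all edges leaving one vertex.
\qed\end{proof}

The next lemma turns safe paths into accepted plans. Semicontinuity alone brings their values up to the infimum of the admitted numbers. The difficulty is that this infimum need not be admitted itself.

\begin{lemma}\label{lem:completion}
Let $(\alpha,\alpha')$ be a stage and $Z\subseteq V$. For each $z\in Z$, let $T_z$ be a plan from $z$ accepted at $\alpha'$. Suppose that every vertex has a safe path to $Z\cup L$. Then there is a $Z$-proper positional profile $b$, using only safe edges, such that all the plans $P^b_w$ are accepted at $\alpha'$.
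\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of $Z$-proper positional profiles that use only safe edges. It is nonempty: outside $Z\cup L$ take the first edge of a shortest safe path to $Z\cup L$, and elsewhere take a safe edge given by Lemma~\ref{lem:witness}. For each controlled $w$, let $s_w$ be the infimum of the numbers admitted by $w$ at $\alpha'$. Every number greater than $s_w$ is admitted by $w$ at $\alpha'$.

\medskip\noindent
{\bf Step 1: $u(P^b_w)\ge s_w$ for all $b\in\mathcal B$ and all controlled $w\notin Z$.}
We define proper plans $Q^k_y$ from all vertices $y$. For $y\in Z$, let $Q^k_y=T_y$ for all $k$. For $y\notin Z$, let $Q^0_y$ be any plan accepted at $\alpha$, as given by Lemma~\ref{lem:moments}(a). Let $Q^{k+1}_y$ make one move from $y$, according to $b$ or to chance, and continue with $Q^k_{y'}$ from the vertex $y'$ it reaches.

As $b$ uses safe edges, induction on $k$ shows that all these plans are accepted at $\alpha$, and that $u(Q^k_w)$ is admitted at $\alpha'$ for $k\ge1$. Moreover $Q^k_w$ and $P^b_w$ have the same histories with at most $k$ edges. Writing $\Ex$ for the expectation under $P^b_w$, we get
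$$s_w\le u(Q^k_w)\le \Ex\big[\,\overline{f_w}^{\,k}\big].$$
The functions $\overline{f_w}^{\,k}$ are bounded from above and nonincreasing in $k$. Since $P^b_w$ is proper, they converge to $f_w$ almost surely by the second condition. By monotone convergence, the right-hand side tends to $u(P^b_w)$.

\medskip\noindent
{\bf Step 2: choice of $b$.}
Call a controlled vertex $w$ \emph{open} if it does not admit $s_w$ at $\alpha'$. For each open $w$, fix a moment $\beta_w\le\alpha$ at which $w$ drops $s_w$, and let $(w,e(w))$ be the edge of $\beta_w$. By Lemma~\ref{lem:moments}(b),
\begin{equation}\label{eq:strict}
u(wT)>s_w\quad\mbox{for every plan $T$ from $e(w)$ accepted at $\beta_w$.}
\end{equation}
Plans accepted at $\alpha$ are accepted at $\beta_w$, so $(w,e(w))$ is safe at $(\alpha,\alpha')$. Choose $b\in\mathcal B$ such that $b(w)=e(w)$ for as many open vertices $w$ as possible. We claim that
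\begin{equation}\label{eq:dominate}
u(wP^b_{e(w)})\le u(P^b_w)\quad\mbox{for every open }w\notin Z.
\end{equation}
If $b(w)=e(w)$, the two plans are equal. Otherwise, let $b'$ be obtained from $b$ by setting $b'(w)=e(w)$. By the choice of $b$, the profile $b'$ is not $Z$-proper. Every vertex has a $b'$-path to $Z\cup L\cup\{w\}$, so $w$ has no $b'$-path to $Z\cup L$. Thus $w\notin L$, and every $b$-path from $e(w)$ to $Z\cup L$ contains $w$. Lemma~\ref{lem:return} gives~(\ref{eq:dominate}).

\medskip\noindent
{\bf Step 3: the plans $P^b_w$ are accepted at $\alpha'$.}
Let $W$ be the set of controlled vertices $w\notin Z$ such that $u(P^b_w)$ is not admitted at $\alpha'$. It suffices to show that $W$ is empty. By Step~1, each $w\in W$ is open and satisfies $u(P^b_w)=s_w$.

Suppose that $W\ne\emptyset$, and take $w\in W$ with $\beta_w$ least. Each $y\in W$ admits $u(P^b_y)=s_y$ at $\beta_y$, and hence at $\beta_w$. All other values of subplans of the plans $P^b_y$ are admitted at $\alpha'$, and hence at $\beta_w$. So every $P^b_y$, $y\in V$, is accepted at $\beta_w$. Now (\ref{eq:strict}) and (\ref{eq:dominate}) give
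$$s_w<u(wP^b_{e(w)})\le u(P^b_w)=s_w,$$
a contradiction.
\qed\end{proof}

\begin{lemma}\label{lem:trap}
At every stage, every vertex has a safe path to $L$.
\end{lemma}

\begin{proof}
Call a nonempty set $R\subseteq V\setminus L$ a \emph{trap} if, at some stage, no safe edge leaves $R$. If the lemma fails at some stage, the vertices without a safe path to $L$ form a trap. Take a trap $R$ of least cardinality, over all stages.

Let $D$ be the set of edges leaving $R$, which is nonempty by the first condition. Apply Lemma~\ref{lem:witness} to $D$, at a stage where none of its edges is safe. We get an early moment $\beta$ with edge $(v,v')$, and $v,v'\in R$ by (a). By (b), there is a plan $T_v$ from $v$, accepted at $\beta$, whose value is not admitted at $\beta+1$.

From now on, safety refers to the stage $(\beta,\beta)$. By (c), safe edges from $R\setminus\{v\}$ stay in $R$. So no safe edge leaves the set of vertices of $R$ that have no safe path to $v$. This set is smaller than $R$, and therefore it is empty.

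Let $Z=(V\setminus R)\cup\{v\}$. Every vertex has a safe path to $Z$. For $z\notin R$, choose any plan $T_z$ from $z$ accepted at $\beta$. Lemma~\ref{lem:completion} at the stage $(\beta,\beta)$ gives a $Z$-proper profile $b$, using only safe edges, such that $P^b_{v'}$ is accepted at $\beta$. A $b$-path from $v'$ stays in $R$ until it meets $v$, so Lemma~\ref{lem:return} yields
$$u(vP^b_{v'})\le u(P^b_v)=u(T_v).$$
Hence $u(vP^b_{v'})$ is not admitted at $\beta+1$. This contradicts Lemma~\ref{lem:moments}(b).
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:success}]
We have assumed that all runs fail. Consider the stage $(\alpha,\alpha+1)$ with $\alpha_n=\ell_n-1$. By Lemma~\ref{lem:trap}, we may apply Lemma~\ref{lem:completion} with $Z=\emptyset$. It gives a proper positional profile whose $|V|$ plans are accepted at $\alpha+1$. Then $t^n_{\ell_n}$ is viable for almost all $n$, a contradiction.
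\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:success}, some run $n$ ends with a viable vector $t$ to which \Raise\ does not apply. Let $S$ be the set of plans of $\mathcal P_n$ accepted by $t$. It is finite, closed under subplans, and contains the plans of a proper positional profile $b$. Let $T\in S$ be a plan from a controlled vertex $v$, and let $(v,v')\in E$. As \Raise\ does not apply to this edge, some $T'\in S$ from $v'$ satisfies $u(vT')\le t(v)\le u(T)$. We conclude by Lemma~\ref{lem:automaton} with $I_v=P^b_v$.
\qed\end{proof}

\section{First application}\label{sec:first}

We begin with the case $L=V$ of Theorem~\ref{thm:general}.

\begin{corollary}\label{cor:usc}
Every finite arena with upper semicontinuous local payoffs has a locally optimal finite-memory profile.
\end{corollary}

\begin{theorem}\label{thm:discounted}
Every discounted game on a finite arena has a finite-memory SPE that coincides with a positional profile until the first deviation.
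\end{theorem}

\begin{proof}
The game is stationary, and its payoffs are bounded and continuous. Theorem~\ref{thm:general} with $L=V$ gives a weak SPE of the required form. It is an SPE by Proposition~\ref{prop:weak}.
\qed\end{proof}

Two remarks are in order. \emph{(i)} The rewards, probabilities and discount factors are arbitrary reals in their ranges. No genericity is assumed. \emph{(ii)} Corollary~\ref{cor:usc} also covers preferences that are not consistent over time. Suppose that, each time he moves, player $i$ evaluates the future by $\sum_k d_{i,k}\,r_i(\rho_k,\rho_{k+1})$, where $\sum_k|d_{i,k}|<\infty$. Quasi-hyperbolic discounting is an instance. Locally optimal profiles are then the equilibria among successive selves in the sense of~\cite{Strotz55,PP68}, and the corollary provides a pure one with finite memory.

\section{Second application}\label{sec:second}

We now take for $L$ a set of leaves. We first treat shortest-path games, and then reduce the other undiscounted games to them.

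\begin{theorem}\label{thm:path}
Every shortest-path game on a finite arena, as defined in Example~\ref{ex:classes}, has a finite-memory SPE under which a leaf is almost surely reached after every history.
\end{theorem}

\begin{proof}
Let $L$ be the set of leaves. The first condition of Theorem~\ref{thm:general} is part of the definition. The second holds because a play that reaches a leaf is determined by a finite prefix. The third holds because costs are nonnegative. We obtain a finite-memory weak SPE $\sigma$ that almost surely reaches $L$ after every history.

Fix a player $i$. For a history $g$, let $y(g)=\Ex^\sigma_g[\mu_i(\rho)]$ be his expected future payoff. Since $\sigma$ induces a finite Markov chain that reaches $L$ almost surely, $y$ takes finitely many values, all finite.

Let $\sigma'$ be a deviation of $i$ after $hv$. If it avoids $L$ with positive probability, it pays $-\infty$. Assume that it does not, and let $C_k$ be the cost for $i$ of the first $k$ edges of $\rho$. Following $\sigma'$ for $k$ steps and then $\sigma$ is a finite deviation, so
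$$\Ex^{\sigma'}_{hv}\big[y(h\rho_0\dots\rho_k)-C_k\big]\le y(hv).$$
Once a leaf is reached, $y$ equals its reward. By bounded convergence for $y$ and monotone convergence for $C_k$, the left-hand side tends to $\Ex^{\sigma'}_{hv}[\mu_i(\rho)]$. Hence $\sigma'$ is not profitable.
\qed\end{proof}

\subsection{Prefix-independent payoffs}

\begin{theorem}\label{thm:prefix}
Every game on a finite arena with bounded Borel prefix-independent payoffs has a finite-memory weak SPE.
\end{theorem}

An SPE need not exist in this class, even without chance~\cite{SV03,BLPR}. The reduction to leaves below is the one used in~\cite{BLPR}.

\begin{proof}
In each bottom strongly connected component $C$ of the graph, choose a vertex $c$ and a positional profile $b_C$ such that every vertex of $C$ has a $b_C$-path to $c$. Under $b_C$, the vertex $c$ is reached almost surely from all of $C$. By prefix-independence, the vector $r_C$ of expected payoffs under $b_C$ is the same after all histories that end in $C$.

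Turn every vertex of every such $C$ into a leaf with reward vector $r_C$, and set all costs to zero. This defines a shortest-path game $G'$. Let $\sigma'$ be the SPE of Theorem~\ref{thm:path}. In the original game, let $\sigma$ follow $\sigma'$ until some $C$ is entered, and $b_C$ from then on. This profile has finite memory.

Inside $C$, a one-shot deviation leaves the expectation $r_C$ unchanged. After any other history, the expected payoffs under $\sigma$ and under its one-shot deviations are the same as in $G'$, because a bottom component is almost surely entered. So $\sigma$ is a very weak SPE, and Proposition~\ref{prop:weak} applies.
\qed\end{proof}

\subsection{Reachability and safety}

\begin{theorem}\label{thm:supinf}
Every sup game and every inf game on a finite arena has a finite-memory SPE.
\end{theorem}

\begin{proof}
Extend the vertices to pairs $(v,x)$, where $x_i$ is the largest (in an inf game, the smallest) weight $r_i$ seen so far. The extended arena is finite, and the payoff of $i$ is the eventual value of $x_i$. An automaton can maintain $x$, so it suffices to find a finite-memory SPE of the extended game.

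For a sup game, the extended payoffs are bounded, prefix-independent and lower semicontinuous. Theorem~\ref{thm:prefix} and Proposition~\ref{prop:weak} give the result.

For an inf game, call a set $X$ of extended vertices \emph{steady} if $x$ is constant on $X$, each controlled vertex of $X$ has a successor in $X$, and each chance vertex of $X$ has all its successors in $X$. Let $U$ be the union of the steady sets. Under any profile and after any history, the vertices visited infinitely often almost surely form a steady set. Hence $U$ is almost surely reached.

Turn each $(v,x)\in U$ into a leaf with reward vector $x$, and set all costs to zero. Let $\sigma'$ be the SPE of this shortest-path game $G'$ given by Theorem~\ref{thm:path}. Define a finite-memory profile $\sigma$ as follows. In $U$, it moves to a successor in $U$ with the same $x$. Outside $U$, it applies $\sigma'$ to the longest suffix of the history that avoids $U$.

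From $(v,x)\in U$, each player $i$ receives $x_i$ under $\sigma$, and no continuation gives him more. From a vertex outside $U$, the profile $\sigma$ thus pays the same as $\sigma'$ in $G'$, while a deviation pays at most what the corresponding deviation pays in $G'$. So $\sigma$ is an SPE.
\qed\end{proof}

\subsection{Computing the equilibria}

\begin{corollary}\label{cor:algo}
There is an algorithm that, given a discounted, shortest-path, sup or inf game on a finite arena with rational data, outputs a finite-memory SPE.
\end{corollary}

\begin{proof}
In a discounted or shortest-path game, the plans of $\mathcal P_n$ can be listed as finite graphs. Such a graph describes a proper plan exactly when each of its reachable nodes has a path to a node labelled in $L$. The values of these plans are obtained by solving rational linear systems. So the runs can be executed for $n=0,1,2,\dots$, and one of them succeeds by Lemma~\ref{lem:success}. Lemma~\ref{lem:automaton} then builds the automaton. The reductions of sup and inf games are effective. In particular, for a sup game, $r_C$ is the constant value of $x$ on $C$.
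\qed\end{proof}

The largest memory needed for games of a given encoding length is thus bounded by a computable function. We do not know whether it is bounded by an elementary one.

\section{Counterexamples to stronger statements}\label{sec:counter}

For deterministic games with prefix-independent outcomes, the memory is bounded in~\cite{BLPR} by the number of bottom strongly connected components. With one chance vertex, it can be exponential in the encoding length on a fixed graph.

\begin{proposition}\label{prop:memory}
Every finite-memory weak SPE of the two-player game $G_m$ of Example~\ref{ex:Gm} has memory size greater than $m/2$.
\end{proposition}

\begin{proof}
Let $\delta=1-1/m$, and let $N$ be the least integer with $\delta^N<1/2$. As $\delta^k\ge1-k/m$, we have $N>m/2$. As $m\ge3$ is coprime to $m-1$, no power of $\delta$ equals $1/2$. \emph{Round $j$} consists of the history $(v_1v_2c)^jv_1$ and its extension by $v_2$. Fix a weak SPE.

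Player~1 exits in infinitely many rounds. Otherwise, in late rounds, player~2 would get at most $\delta<1$ by continuing, so he would exit. Player~1 would then get $0$ by continuing, and would prefer to exit.

Suppose that player~1 exits in round $j\ge N$. If both players continue in all rounds strictly between $j-k$ and $j$, then continuing from $v_2$ in round $j-k$ yields $(2-\delta^k,\,2\delta^k)$. For $1\le k<N$ both coordinates exceed $1$, so by induction on $k$ both players continue in round $j-k$. For $k=N$ the second coordinate is below $1$. So in round $j-N$ player~2 exits, and therefore player~1 exits too.

The rounds in which player~1 exits thus form a residue class modulo $N$. For an automaton with $M$ states, the states reached after the words $(v_1v_2c)^j$ are eventually periodic with period at most $M$. Hence $M\ge N$.
\qed\end{proof}

Theorem~\ref{thm:general} uses one set $L$ for all players. The next example, a variation on the game of~\cite{SV03}, shows that Theorems~\ref{thm:discounted} and~\ref{thm:supinf} cannot be merged.

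\begin{example}
There are two players and no random moves. At $v_i$, player $i$ either exits to a leaf $l_i$ or moves to the vertex of the other player. Player~1 has a sup payoff, with weight $1$ on $l_1$ and $2$ on $l_2$. Player~2 has a discounted payoff with factor $1/2$, and reward $-4$ on $(v_1,l_1)$ and $-1$ on $(v_2,l_2)$. All other weights and rewards are $0$. A round consists of a visit to $v_1$ and the next visit to $v_2$.

Suppose that there is a weak SPE. If player~2 exits in some round, then by backward induction nobody exits earlier: player~1 prefers $l_2$ to $l_1$, and player~2 prefers to reach $l_2$ later. So player~2 exits in at most one round. Then player~1 exits in infinitely many rounds, since $1>0$. Just before each of these exits, player~2 gets $-2$ by continuing and $-1$ by exiting. So he exits infinitely often, a contradiction.
\end{example}

Finally, the main theorem of~\cite{BLPR} allows infinite graphs. In the presence of chance this is no longer possible, even with one player and two outcomes.

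\begin{example}
At $v_k$, for $k\ge1$, the player either moves to $v_{k+1}$ or enters a lottery. The lottery leads to a leaf paying $1$ with probability $k/(k+1)$, and to a leaf paying $0$ otherwise. Moving on forever pays $0$. If he enters the lottery at finitely many vertices only, then entering it at a later vertex is a profitable one-shot deviation. Otherwise, skipping one of his lotteries is profitable. So there is no weak SPE.
\end{example}

\begin{thebibliography}{99}

\bibitem{Abreu88}
D.~Abreu. On the theory of infinitely repeated games with discounting. \emph{Econometrica} 56, 1988.

\bibitem{APS90}
D.~Abreu, D.~Pearce, and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58, 1990.

\bibitem{AMS26}
M.~Alluwaym, J.~C.~A. Main, and S.~Schewe. Simple Nash equilibria for qualitative multiplayer games. arXiv:2607.07151, 2026.

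\bibitem{BT91}
D.~P. Bertsekas and J.~N. Tsitsiklis. An analysis of stochastic shortest path problems. \emph{Math. Oper. Res.} 16, 1991.

\bibitem{Brice26}
L.~Brice. The weak negotiation function. arXiv:2611.34442, 2026.

\bibitem{BBMR15}
T.~Brihaye, V.~Bruy\`ere, N.~Meunier, and J.-F. Raskin. Weak subgame perfect equilibria and their application to quantitative reachability. In \emph{CSL}, 2015.

\bibitem{BDS13}
T.~Brihaye, J.~De~Pril, and S.~Schewe. Multiplayer cost games with simple Nash equilibria. In \emph{LFCS}, 2013.

\bibitem{BLPR}
V.~Bruy\`ere, S.~Le~Roux, A.~Pauly, and J.-F. Raskin. On the existence of weak subgame perfect equilibria. arXiv:1612.01402. Extended abstract in \emph{FoSSaCS}, 2017.

\bibitem{CMJ04}
K.~Chatterjee, R.~Majumdar, and M.~Jurdzi\'nski. On Nash equilibria in stochastic games. In \emph{CSL}, 2004.

\bibitem{Fink64}
A.~M. Fink. Equilibrium in a stochastic $n$-person game. \emph{J. Sci. Hiroshima Univ. Ser. A-I} 28, 1964.

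\bibitem{FKMSSV10}
J.~Flesch, J.~Kuipers, A.~Mashiah-Yaakovi, G.~Schoenmakers, E.~Solan, and K.~Vrieze. Perfect-information games with lower-semicontinuous payoffs. \emph{Math. Oper. Res.} 35(4):742--755, 2010.

\bibitem{FKSV10}
J.~Flesch, J.~Kuipers, G.~Schoenmakers, and K.~Vrieze. Subgame perfection in positive recursive games with perfect information. \emph{Math. Oper. Res.} 35(1):193--207, 2010.

\bibitem{FL83}
D.~Fudenberg and D.~Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. \emph{J. Econ. Theory} 31, 1983.

\bibitem{HR19}
K.~A. Hansen and M.~Raskin. A stay-in-a-set game without a stationary equilibrium. arXiv:1903.11935, 2019.

\bibitem{KS88}
E.~Kalai and W.~Stanford. Finite rationality and interpersonal complexity in repeated games. \emph{Econometrica} 56, 1988.

\bibitem{PP68}
E.~S. Phelps and R.~A. Pollak. On second-best national saving and game-equilibrium growth. \emph{Rev. Econ. Stud.} 35, 1968.

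\bibitem{SV03}
E.~Solan and N.~Vieille. Deterministic multi-player Dynkin games. \emph{J. Math. Econ.} 39, 2003.

\bibitem{Strotz55}
R.~H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.} 23, 1955.

\bibitem{Ummels06}
M.~Ummels. Rational behaviour and strategy construction in infinite multiplayer games. In \emph{FSTTCS}, 2006.

\bibitem{UW11}
M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. \emph{Log. Methods Comput. Sci.} 7(3), 2011.

\bibitem{ZGL05}
M.~Zinkevich, A.~Greenwald, and M.~L. Littman. Cyclic equilibria in Markov games. In \emph{NIPS}, 2005.

\end{thebibliography}

\end{document}
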